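# A direct proof of local quadratic convergence of the SQP method for a nonlinear parabolic boundary control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Tröltzsch's theorem on the local quadratic convergence of the SQP method for a heat equation with nonlinear boundary condition and bounded boundary control. The assumptions are the original ones: a smooth domain, a positive quadratic control cost, a nonlinearity that is bounded and Lipschitz together with its first two derivatives, and coercivity of the Hessian of the Lagrange function on the solutions of the linearized state equation. The error of one step satisfies a pointwise inequality, which is used twice. No perturbed auxiliary problem and no bootstrapping are needed.

**AMS subject classification.** 49M15, 49M37, 49K20.

**Keywords.** Sequential quadratic programming, parabolic boundary control, control constraints, quadratic convergence, interpolation inequality.

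## 1 Introduction

This note concerns the Sequential Quadratic Programming (SQP) method for the model problem of Tröltzsch [12]:

(P) Minimize

$$\frac12\int_0^T\!\!\int_\Gamma\{(\psi-q)^2+\lambda u^2\}\,dS\,dt \tag{1.1}$$

subject to

$$\begin{array}{rcll}\psi_t&=&\Delta\psi-\psi&\text{in }(0,T)\times\Omega,\\ \psi(0,\cdot)&=&0&\text{in }\Omega,\\ \partial\psi/\partial n&=&b(\psi)+u&\text{on }\Sigma=(0,T)\times\Gamma,\end{array}\tag{1.2}$$

and

$$|u|\le1\quad\text{a.e. on }\Sigma. \tag{1.3}$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded domain whose boundary $\Gamma$ is of class $C^\infty$. The numbers $T$ and $\lambda$ are positive, and $q\in L_\infty(\Sigma)$. The function $b\in C^2(\mathbb R)$ satisfies

$$|b^{(i)}(s)|\le c_B,\qquad |b^{(i)}(s)-b^{(i)}(s')|\le c_l|s-s'|\qquad(s,s'\in\mathbb R,\ i=0,1,2). \tag{1.4}$$

(The text of [12] states this Lipschitz condition, although the factor $|s-s'|$ is missing from the formula printed there.) An arbitrary exponent $p$ with $n+1<p<\infty$ is fixed throughout.

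Under a second order sufficient condition, Theorems 6.1 and 6.2 of [12] assert that the SQP method converges locally and quadratically, with states measured in the maximum norm and controls and multipliers in $L_p$. The proof follows the scheme of Alt [1]. It derives Hölder estimates for the subproblems and identifies each subproblem with a perturbation of the quadratic program at the solution. Lipschitz stability of the perturbed programs is then proved in $L_2$ and lifted to $L_\infty$ by two bootstrapping procedures, one in space and one in time.

Later proofs rely on Newton's method for generalized equations, see Tröltzsch [13] and Hoppe and Neitzel [8]. The kind of $L_\infty$-stability needed for this is studied by Malanowski and Tröltzsch [10]. Casas and Mateos [4], [5] give proofs that do not invoke an abstract Newton theorem. The argument in [4], for a variant iterating on the control alone, retains the perturbed programs and a bootstrap through a chain of Lebesgue spaces (Assumption 2.3 and Theorem 3.3 there). These later papers treat other equations or weaker second order conditions, which we do not consider.

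We prove both theorems of [12] without these intermediate stages. Subtracting the optimality system of (P) from that of the subproblem shows that the new control error $h$ satisfies

$$\lambda h^2\le-(Mh+g)\,h\quad\text{a.e. on }\Sigma.$$

Here $g$ is quadratically small in the old error, $\lambda I+M$ is coercive in $L_2$, and $M$ maps $L_p$ into $L_\infty$. Integrating the inequality bounds $\|h\|_2$. Dividing it by $|h|$ bounds $\|h\|_\infty$ in terms of $\|h\|_p$, and Hölder's inequality closes the estimate in one step, whatever the dimension. Since $M$ is taken at the current iterate, $g$ does not involve the new iterate, so no preliminary estimate of that iterate is required.

The individual devices are classical. Comparing the optimality condition of the subproblem directly with that of the solution is the usual analysis of Newton's method on a convex set, see Levitin and Polyak [9] and Dunn [6]. The integral equation setting, and the idea of improving an $L_2$-estimate through the projection formula, come from [12]. Absorbing an intermediate norm by interpolation is familiar from elliptic theory (for the inequality see [7, Section 7.1]), and the weighted norm in Section 2 is due to Bielecki [3]. Our contribution is their combination, which we have not seen used for this theorem. Apart from textbook facts, the only result we use without proof is the linear semigroup estimate (2.1), on which the formulation of the problem in [12] already rests.

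## 2 The integral equation and its linearization

We write $L_r=L_r(\Sigma)$ with norm $\|\cdot\|_r$, and $C=C([0,T]\times\Gamma)$ with norm $\|\cdot\|_\infty$. The inner product of $L_2$ is $\langle\cdot,\cdot\rangle$, and a star denotes the Hilbert space adjoint. A bounded function is identified with the operator of multiplication by it. Since $\Sigma$ has finite measure, $L_\infty\subset L_p\subset L_2$ continuously. The letter $c$ denotes constants that do not depend on the iterate.

Let $A=-\Delta+I$ be the self-adjoint operator in $L_2(\Omega)$ with homogeneous Neumann condition, let $S(t)=\exp(-tA)$, and let $\tau$ be the trace operator. For $g\in L_2(\Gamma)$, let $Ng$ be the weak solution of $-\Delta\phi+\phi=0$, $\partial\phi/\partial n=g$. We use the following estimate of Amann [2], in the form quoted in [12, (2.3)]: for $2\le r<\infty$ and $0<\sigma<\sigma'<1+1/r$,

$$\|AS(t)N\|_{L_r(\Gamma)\to W_r^\sigma(\Omega)}\le c\,t^{-1+(\sigma'-\sigma)/2},\qquad0<t\le T. \tag{2.1}$$

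Put

$$\kappa(t)=\tau AS(t)N,\qquad (Kg)(t)=\int_0^t\kappa(t-s)g(s)\,ds.$$

As in [12], (1.2) is understood in the mild sense. In terms of the trace $x=\tau\psi\in C$, problem (P) then reads

$$f(x,u)=\tfrac12\|x-q\|_2^2+\tfrac\lambda2\|u\|_2^2=\min!,\qquad x=K(b(x)+u),\quad u\in U^{ad},$$

where $U^{ad}$ is the set of measurable functions satisfying (1.3).

**Lemma 2.1** *The operators $K$ and $K^*$ are bounded in $L_2$ and from $L_p$ to $C$. If $\|a\|_\infty\le c_B$, then $I-aK$ and $I-aK^*$ are invertible in $L_2$ and in $L_p$. The operators*

$$G_a=K(I-aK)^{-1},\qquad G_a^*=K^*(I-aK^*)^{-1}$$

*are bounded in $L_2$ and from $L_p$ to $C$, uniformly in $a$.*

**Proof.** Since $p>n+1$, we can choose $\beta$ with $2/p<\beta<1-(n-1)/p$. Each of the intervals $(1/2,3/2)$ and $(n/p,1+1/p)$ contains two points $\sigma<\sigma'$ at distance $\beta$. Apply (2.1) with $r=2$ and the trace theorem, and with $r=p$ and the embedding $W_p^\sigma(\Omega)\subset C(\overline\Omega)$. This gives

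$$\|\kappa(t)\|_{L_2(\Gamma)\to L_2(\Gamma)}+\|\kappa(t)\|_{L_p(\Gamma)\to C(\Gamma)}\le c\,t^{-\alpha},\qquad\alpha=1-\beta/2<1-1/p.$$

Thus $t^{-\alpha}$ belongs to $L_{p/(p-1)}(0,T)$, and Hölder's inequality yields $\|Kg\|_\infty\le c\|g\|_p$. The continuity of $Kg$ in time follows from the continuity of translations in $L_p$, with $g$ extended by zero.

For $r\in\{2,p\}$ and $\mu\ge0$, Young's inequality for convolutions in time gives

$$\|e^{-\mu t}Kg\|_r\le c\Big(\int_0^Te^{-\mu s}s^{-\alpha}ds\Big)\|e^{-\mu t}g\|_r.$$

Hence $K$ is bounded in $L_r$. For a large $\mu$ independent of $a$, the operator $aK$ has norm at most $1/2$ with respect to the equivalent norm $\|e^{-\mu t}g\|_r$. The Neumann series bounds $(I-aK)^{-1}$ in $L_2$ and $L_p$ uniformly in $a$, and the claims on $G_a$ follow.

By Green's formula, $\tau=N^*A$ on the domain of $A$, where $N$ is viewed as a map from $L_2(\Gamma)$ to $L_2(\Omega)$. So $\kappa(t)=N^*A^2S(t)N$ is self-adjoint, and $K^*=RKR$ for the time reversal $(Rg)(t)=g(T-t)$. All the bounds therefore carry over to $K^*$. Finally, the adjoint of $G_a$ is $(I-K^*a)^{-1}K^*=K^*(I-aK^*)^{-1}$. □

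For $x,y,g\in L_2$ we consequently have

$$x=K(ax+g)\iff x=G_ag, \tag{2.2}$$

$$y=aK^*y+g\ \Longrightarrow\ K^*y=G_a^*g. \tag{2.3}$$

For (2.2), substitute $\phi=ax+g$, so that $x=K\phi$ and $(I-aK)\phi=g$. If also $\|a'\|_\infty\le c_B$, then $x=G_{a'}g$ solves $x=K(ax+g-(a-a')x)$, and (2.2) gives

$$G_a-G_{a'}=G_a(a-a')G_{a'}. \tag{2.4}$$

## 3 Optimality conditions and coercivity

With $v=(x,u)$, the Lagrange function of (P) is

$$\mathcal L(v,y)=f(x,u)-\langle y,\,x-K(b(x)+u)\rangle.$$

Let $P$ be the projection of $\mathbb R$ onto $[-1,1]$. We fix a triple $w_0=(x_0,u_0,y_0)\in C\times L_\infty\times L_\infty$ satisfying the first order conditions

$$x_0=K(b(x_0)+u_0),\qquad y_0=x_0-q+b'(x_0)K^*y_0,\qquad u_0=P(-\lambda^{-1}K^*y_0). \tag{3.1}$$

Every optimal control gives rise to such a triple, see [11], [12]. We also impose the second order condition of [12]: for some $\delta>0$,

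$$\text{(SSC)}\qquad\|z\|_2^2+\lambda\|h\|_2^2+\langle b''(x_0)K^*y_0,\,z^2\rangle\ge\delta(\|z\|_2+\|h\|_2)^2$$

for all $(z,h)\in C\times L_\infty$ with $z=K(b'(x_0)z+h)$. The left-hand side is $\mathcal L_{vv}$ at $w_0$ in the direction $(z,h)$.

The iterates are triples $w=(x_w,u_w,y_w)$ in $W=C\times L_p\times L_p$. For $r=p$ and $r=\infty$ we write

$$\|(x,u,y)\|_{\infty,r}=\|x\|_\infty+\|u\|_r+\|y\|_r.$$

To $w\in W$ we assign

$$a_w=b'(x_w),\qquad d_w=b''(x_w)K^*y_w,\qquad G_w=G_{a_w},\qquad M_w=G_w^*(1+d_w)G_w,$$

and the error

$$\varepsilon_w=\|x_w-x_0\|_\infty+\|y_w-y_0\|_p\le\|w-w_0\|_{\infty,p}.$$

**Lemma 3.1** *Assume (1.4) and (SSC). There is $\varepsilon_0\in(0,1]$ such that $\varepsilon_w\le\varepsilon_0$ implies $\|d_w\|_\infty\le c$ and*

$$\|M_wh\|_\infty\le c\|h\|_p\qquad(h\in L_p), \tag{3.2}$$

$$\lambda\|h\|_2^2+\langle M_wh,h\rangle\ge\tfrac\delta2\|h\|_2^2\qquad(h\in L_2). \tag{3.3}$$

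**Proof.** Let $\varepsilon_w\le1$. By (1.4) and the boundedness of $K^*:L_p\to C$,

$$\|a_w-a_{w_0}\|_\infty+\|d_w-d_{w_0}\|_\infty\le c\,\varepsilon_w.$$

So $d_w$ is uniformly bounded, and (3.2) follows from Lemma 2.1. Using (2.4), we also get $\|M_w-M_{w_0}\|_{L_2\to L_2}\le c\,\varepsilon_w$.

Inserting $z=G_{w_0}h$ in (SSC) gives $\lambda\|h\|_2^2+\langle M_{w_0}h,h\rangle\ge\delta\|h\|_2^2$ for $h\in L_\infty$, and by density for $h\in L_2$. It remains to choose $\varepsilon_0$ with $c\,\varepsilon_0\le\delta/2$. □

## 4 The SQP method

Given $w\in W$, put $v_w=(x_w,u_w)$. One step of the method solves

$$(QP)_w\qquad f'(v_w)(v-v_w)+\tfrac12\mathcal L_{vv}(v_w,y_w)[v-v_w,v-v_w]=\min!$$

subject to $u\in U^{ad}$ and

$$x=K\big(b(x_w)+a_w(x-x_w)+u\big). \tag{4.1}$$

Because $f$ is quadratic, the objective differs only by a constant from

$$f(x,u)+\tfrac12\langle d_w,(x-x_w)^2\rangle. \tag{4.2}$$

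The new iterate $\overline w=(\overline x,\overline u,\overline y)$ consists of the solution $(\overline x,\overline u)$ and its Lagrange multiplier. The multiplier is defined by stationarity in $x$ of the Lagrange function of $(QP)_w$, that is, by

$$\overline y=\overline x-q+d_w(\overline x-x_w)+a_wK^*\overline y. \tag{4.3}$$

**Lemma 4.1** *Assume (1.4) and (SSC), and let $\varepsilon_w\le\varepsilon_0$. Then $(QP)_w$ has exactly one solution and one multiplier. They satisfy $\overline w\in W$ and*

$$\overline u=P(-\lambda^{-1}K^*\overline y). \tag{4.4}$$

**Proof.** By (2.2), equation (4.1) means $x=G_w(u+b(x_w)-a_wx_w)$, and this function lies in $C$ for $u\in U^{ad}$. Substituting it in (4.2) gives a continuous quadratic functional of $u\in L_2$ with Hessian $\lambda I+M_w$. By (3.3) the functional is strongly convex, so it has a unique minimizer $\overline u$ on the closed convex set $U^{ad}$.

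By Lemma 2.1, equation (4.3) has a unique solution $\overline y$, which lies in $L_p$. By (2.3), the gradient of the functional at $\overline u$ is

$$\lambda\overline u+G_w^*\big(\overline x-q+d_w(\overline x-x_w)\big)=\lambda\overline u+K^*\overline y.$$

Hence $\langle\lambda\overline u+K^*\overline y,\,u-\overline u\rangle\ge0$ for all $u\in U^{ad}$. This says that $\overline u$ is the $L_2$-projection of $-\lambda^{-1}K^*\overline y$ onto $U^{ad}$, which is (4.4). □

## 5 Quadratic convergence

**Theorem 5.1** *Assume (1.4), let $p>n+1$, and let $w_0$ satisfy (3.1) and (SSC). There are $\varepsilon_0,c>0$ such that, for every $w\in W$ with $\varepsilon_w\le\varepsilon_0$, the next iterate $\overline w$ exists, is unique, and satisfies*

$$\|\overline w-w_0\|_{\infty,\infty}\le c\,\varepsilon_w^2. \tag{5.1}$$

*In particular, there is $\nu>0$ such that*

$$\|\overline w-w_0\|_{\infty,p}\le\nu\,\|w-w_0\|_{\infty,p}^2\qquad\text{whenever }\|w-w_0\|_{\infty,p}\le\varepsilon_0. \tag{5.2}$$

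**Proof.** Take $\varepsilon_0$ from Lemma 3.1. Existence and uniqueness are given by Lemma 4.1. Put

$$z=\overline x-x_0,\qquad h=\overline u-u_0,\qquad\eta=\overline y-y_0.$$

*The error equations.* Subtracting the first two equations of (3.1) from (4.1) and (4.3) gives

$$z=K(a_wz+h+\rho_1),\qquad\eta=a_wK^*\eta+(1+d_w)z+\rho_2, \tag{5.3}$$

where

$$\begin{aligned}\rho_1&=b(x_w)+b'(x_w)(x_0-x_w)-b(x_0),\\ \rho_2&=\big[b'(x_w)+b''(x_w)(x_0-x_w)-b'(x_0)\big]K^*y_0+b''(x_w)(x_0-x_w)\,K^*(y_w-y_0).\end{aligned}$$

Taylor's formula, (1.4) and the boundedness of $K^*:L_p\to C$ yield $\|\rho_1\|_\infty+\|\rho_2\|_\infty\le c\,\varepsilon_w^2$. Applying (2.2) and (2.3) to (5.3), we obtain

$$z=G_w(h+\rho_1),\qquad K^*\eta=M_wh+g,\qquad\text{where } g=M_w\rho_1+G_w^*\rho_2. \tag{5.4}$$

By (3.2) and Lemma 2.1, $\|g\|_\infty\le c\,\varepsilon_w^2$.

*The pointwise inequality.* The function $P$ is nondecreasing and has Lipschitz constant 1, so $(Ps-Ps')^2\le(s-s')(Ps-Ps')$. Take $s=-\lambda^{-1}K^*\overline y$ and $s'=-\lambda^{-1}K^*y_0$. By (4.4), (3.1) and (5.4),

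$$\lambda h^2\le-(M_wh+g)\,h\qquad\text{a.e. on }\Sigma. \tag{5.5}$$

Integrating (5.5) and using (3.3), we find $\frac\delta2\|h\|_2^2\le\|g\|_2\|h\|_2$. Hence

$$\|h\|_2\le c\,\varepsilon_w^2.$$

Dividing (5.5) by $|h|$ where $h\ne0$, we find $\lambda|h|\le|M_wh|+|g|$ a.e. Now (3.2) and the inequalities of Hölder and Young give

$$\begin{aligned}\lambda\|h\|_\infty&\le c\|h\|_p+\|g\|_\infty\\ &\le c\,\|h\|_2^{2/p}\|h\|_\infty^{1-2/p}+\|g\|_\infty\\ &\le\tfrac\lambda2\|h\|_\infty+c\|h\|_2+\|g\|_\infty.\end{aligned}$$

Since $\|h\|_\infty\le2$ is finite, the first term can be absorbed on the left, and $\|h\|_\infty\le c\,\varepsilon_w^2$.

By (5.4), the same bound holds for $\|z\|_\infty$ and $\|K^*\eta\|_\infty$. By the second equation in (5.3), it then holds for $\|\eta\|_\infty$. This proves (5.1), and (5.2) follows from $L_\infty\subset L_p$ and $\varepsilon_w\le\|w-w_0\|_{\infty,p}$. □

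The SQP method starts from $w_1\in W$ and sets $w_{k+1}=\overline{w_k}$.

**Theorem 5.2** *Under the assumptions of Theorem 5.1, let $\gamma>0$ satisfy $\theta:=\nu\gamma<1$ and $\gamma\theta\le\varepsilon_0$. If $\|w_1-w_0\|_{\infty,p}<\gamma\theta$, then the SQP method generates a unique sequence, and*

$$\|w_k-w_0\|_{\infty,p}<\gamma\,\theta^{2^k-1}\le\gamma\theta\qquad(k\ge1).$$

**Proof.** The estimate holds for $k=1$. If it holds for $k$, then Theorem 5.1 applies to $w_k$. So $w_{k+1}$ is uniquely defined, and

$$\|w_{k+1}-w_0\|_{\infty,p}<\nu\gamma^2\theta^{2^{k+1}-2}=\gamma\,\theta^{2^{k+1}-1}.\qquad\square$$

Estimate (5.2) is Theorem 6.1 of [12], and Theorem 5.2 is Theorem 6.2 of [12]. Estimate (5.1) is slightly stronger: it bounds all three components in the maximum norm, and it does not involve $u_w$.

*Remark.* The proof uses $b$ only on the interval $|s|\le\|x_0\|_\infty+1$, and it never solves the nonlinear state equation. Given a triple $w_0$ satisfying (3.1) and (SSC), both theorems therefore remain true if (1.4) is replaced by local Lipschitz continuity of $b''$.
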